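# The Price of a Staleness Bound in Parameter Servers: √(log log s) with a Log, √s with Causality Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stale Synchronous Parallel (SSP) parameter server guarantees that reads are at most $s$ clocks old, and eager implementations usually deliver much fresher ones. An algorithm told in advance which update will reach which reader can make optimal use of this freshness. We ask how much is lost by an algorithm that is not told, and show that the answer depends on the consistency model.

If every read is a prefix of one server log, the optimal ratio between the two algorithms' regrets is $\Theta(\sqrt{\log\log s})$. It is attained by an explicit variant of SGD that stores $O(\log s)$ vectors and tunes itself. If reads are only causally consistent and there are at least $s$ updates per clock, the ratio is $\Theta(\sqrt s)$. In that case no algorithm improves, beyond a constant, on the ratio obtained by ignoring every best-effort update.

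## 1 Introduction

Distributed Machine Learning (ML) systems gain throughput by letting workers compute on out-of-date parameters. The consistency model of the Parameter Server (PS) specifies which updates a read may miss. Under SSP [1], a read may miss only updates from the last $s$ clocks, and the worst-case regret grows by a factor of order $\sqrt s$.

Dai et al. [2] observed that real executions can be far from this worst case. Their Eager SSP system pushes parameters early, and its convergence was largely insensitive to $s$. They explained this with a regret bound in terms of mean staleness, and asked which consistency models ML algorithms need.

Mean staleness can be very pessimistic (Section 5). The natural benchmark is the best regret achievable *on the execution that actually occurs*. Gatmiry and Schneider [3] characterized this benchmark, but their algorithm needs the whole execution in advance. A running PS has no such knowledge. When workers read from caches, it does not even see the reads happen.

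We determine the cost of this ignorance under two standard consistency guarantees.

1. **Reads from a single log make it almost free.** A new algorithm, Self-Timed SGD, is within a factor $O(\sqrt{\log\log s})$ of the benchmark on every execution (Theorem 2). On some executions this improves on total-delay and skipping bounds by a power of $s$.
2. **The factor $\sqrt{\log\log s}$ is necessary** for every algorithm (Theorem 3).
3. **Causal consistency is not enough.** Some causal executions have essentially the benchmark of synchronous execution, yet force every uninformed algorithm to pay the full worst-case SSP regret (Theorem 4).

Agreement on the *order* of updates therefore matters for learning even when the bound on their *age* is held fixed.

## 2 Consistency Models and Their Price

There are $C$ clocks with $P$ updates each, so $T=PC$ updates in all. Update $t$ has a label $(p,c)$ and a **read set** $S_t$ of updates visible to it. An **execution** $E$ specifies all read sets. As in [2], read-my-write is not assumed.

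**SSP condition:** If $t$ has clock $c$, then $S_t$ contains all updates with clock at most $c-s-1$, and only updates with clock less than $c$.

### 2.1 Causal and log-ordered reads

We compare two strengthenings of this condition.

**Causal condition:** If $r\in S_t$, then $S_r\subseteq S_t$.

**Log condition:** The server applies updates in some order $1,\dots,T$, and $S_t=\{1,\dots,a_t\}$ for some $a_t<t$.

Log executions are causal. They arise whenever workers read cached snapshots of one server, whether the caches are refreshed eagerly or lazily. They satisfy

$$t-a_t\le P(2s+1). \tag{1}$$

Indeed, if $t$ has clock $c$, then updates with clock below $c-s$ lie in $S_t$, while those with clock above $c+s$ must read $t$ and so follow it.

### 2.2 The price of not knowing the execution

Update $t$ chooses a point $x_t$ in the unit ball of $\mathbb R^d$. It obtains a subgradient $g_t$ of a convex function $f_t$ at $x_t$, with $\|g_t\|\le1$. Other radii and Lipschitz constants rescale all regrets. The criterion is the one used in [1, 2]:

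$$R[X]=\sum_t f_t(x_t)-\min_{\|u\|\le1}\sum_t f_t(u).$$

An **algorithm** is any measurable rule for choosing $x_t$ from the **view** of $t$. The view consists of $t$'s label and the labels, read sets and gradients of the updates in $S_t$. In a log execution it also includes their order. Algorithms know $P,C,s$ and may use shared randomness.

Let $\mathrm{Reg}(A,E)$ be the supremum of $\mathbb E R[X]$ over the functions $f_t$. Define

$$\mathrm{Opt}(E)=\inf_A \mathrm{Reg}(A,E),\qquad 
\mathrm{Price}(\mathcal M)=\inf_A\max_{E\in\mathcal M}\frac{\mathrm{Reg}(A,E)}{\mathrm{Opt}(E)}.$$

In $\mathrm{Opt}(E)$ the algorithm may be tailored to $E$. In the price, one algorithm must serve the whole consistency model $\mathcal M$.

## 3 Theoretical Analysis

Throughout, $s\ge3$, $C\ge s+1$ and $d\ge1$. Hidden constants are absolute. Proofs are in the appendix.

### 3.1 The benchmark

A **chain** is a sequence of updates, each of which reads the previous one. Define

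$$\Lambda(E)=\max\Big\{\sum_t\sqrt{\ell_t}\ :\ \ell\ge0,\ \sum_{t\in\pi}\ell_t\le1\text{ for every chain }\pi\Big\}.$$

**Lemma 1** (known execution, after [3]). *For every causal execution, $\frac2\pi\Lambda(E)\le\mathrm{Opt}(E)\le\Lambda(E)$.*

This is the Euclidean version of a result of Gatmiry and Schneider for experts, and is not a contribution of this paper. We always have

$$P\sqrt C\le\Lambda(E)\le P\sqrt{(s+1)C}.$$

The left side is the value of Bulk Synchronous Parallel (BSP) execution, in which every update reads all earlier clocks.

### 3.2 SGD under log-ordered reads

Set $m=3+\lceil\log_2(s+1)\rceil$ and $\lambda=2\ln m$, so that $\lambda=\Theta(\log\log s)$ and $\lambda\ge 2$.

**Theorem 2** (log-ordered reads, upper bound). *On every log execution and for all losses, Self-Timed SGD satisfies*

$$R[X]\le 204\sqrt\lambda\;\Lambda(E).$$

*It stores $O(m)$ vectors. Each update takes $O(md)$ operations and the solution of one monotone scalar equation.*

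The algorithm is deterministic, so the execution may depend on the values computed. The independence assumption of [2] is not needed.

The SSP condition of [2] also permits reads from the same or later clocks. Inequality (1) still holds for such log executions. Treating each log position as its own clock, Theorem 2 covers them with the factor $O(\sqrt{\log\log(Ps)})$.

**Theorem 3** (log-ordered reads, lower bound). *There is a distribution over log executions and linear losses with $\mathbb E\Lambda(E)\le35P\sqrt C$, on which every algorithm has*

$$\mathbb E R[X]=\Omega\big(P\sqrt{C\log\log s}\big).$$

### 3.3 SGD under causal reads

**Theorem 4** (causal reads). *For all $P$,*

$$\Omega\big(\min\{\sqrt s,\ (Ps)^{1/4}\}\big)\le\mathrm{Price}(\mathrm{Causal})\le\tfrac\pi2\sqrt{s+1}.$$

*If $P\ge4s$, then for every algorithm $A$ there is a causal execution with*

$$\mathrm{Opt}(E)\le P\sqrt{2C}\qquad\text{and}\qquad \mathrm{Reg}(A,E)\ge\tfrac14P\sqrt{(s+1)C}.$$

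With $C=s+1$ and $P=4s$, an informed algorithm has regret $O(T^{3/4})$, while every uninformed algorithm can be forced to have linear regret.

### 3.4 Comparison of the two models

**Corollary 5.** *$\mathrm{Price}(\mathrm{Log})=\Theta(\sqrt{\log\log s})$ for all $P$, and $\mathrm{Price}(\mathrm{Causal})=\Theta(\sqrt s)$ for $P\ge s$.*

This follows from Lemma 1 and Theorems 2–4.

With a log, every reader sees a point on the same trajectory, and the server can limit the harm of staleness by controlling how that trajectory moves. With causality alone, a worker may see two opposing streams of gradients. One has many unseen copies elsewhere in the cluster and the other has none, and nothing in the worker's view says which is which.

## 4 Self-Timed SGD: An Efficient Optimal Server

The server runs SGD with $m$ additional decaying gradient sums. Their time constants are

$$\tau_j=9\lambda P^24^{j-1},\qquad j=1,\dots,m.$$

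Decay takes place in a *virtual time* $V$, which advances only when these sums become too large.

**PS Interface:** Execution is divided into epochs. An epoch has a budget $b$, initially $P\sqrt C$, and step size $\eta=1/(48b\sqrt\lambda)$. Its state consists of vectors $G,y_1,\dots,y_m$ and scalars $V,U,D$, all initially zero. The server publishes

$$z=-\eta\Big(G+\frac H\lambda\Big),\qquad H=\sum_jw_jy_j,\qquad w_j=\frac{e^{\|y_j\|^2/\tau_j}}{m^2},$$

stamped with the epoch and with $V$.

A worker holding $z$ computes its subgradient $g$ at $x=z/\max(1,\|z\|)$. If $\|z\|>1$ and $\langle g,x\rangle<0$, it sends $\tilde g=g-\langle g,x\rangle x$. Otherwise it sends $\tilde g=g$. It also returns the stamp.

**Enforcing a Value Bound:** To *accept* an update, the server does the following.

1. Add $\tilde g$ to $G$ and to every $y_j$.
2. Replace each $y_j$ by $e^{-\delta/\tau_j}y_j$, where $\delta\ge0$ is the least value that makes $\sum_jw_j\le1$.
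3. Add $\delta$ to $V$.

Such a $\delta$ exists because $\sum_jw_j\to1/m$ as $\delta\to\infty$.

**Tuning Protocol:** When update $t$ arrives, there are two cases.

- *Its stamp is from an earlier epoch.* Discard it and increase $D$ by one. Restart if $D>b$.
- *Its stamp is from this epoch.* Let $\ell_t$ be the current $V$ minus the stamped $V$. If $U+\sqrt{\ell_t}\le b\sqrt V$, add $\sqrt{\ell_t}$ to $U$ and accept the update. Otherwise discard it and restart.

A restart opens a new epoch with $b$ doubled.

Two properties drive the analysis. Write $z_k$ for the vector published after log entry $k$.

**Lemma 6** (virtual time lowers regret). *Suppose an epoch ends at virtual time $V$. Then for $\|u\|\le1$, its accepted updates satisfy*

$$\sum_t\langle\tilde g_t,z_{t-1}-u\rangle\le\frac1{2\eta}+\frac{11}2\eta T-\frac{\eta V}2.$$

**Lemma 7** (virtual time limits movement). *Let $z,z'$ be published in the same epoch, at most $P(2s+1)$ log entries and $\ell$ units of virtual time apart. Then*

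$$\|z'-z\|\le23\eta\big(2\sqrt{\lambda\ell}+3\lambda P\big).$$

Lemma 7 is a value bound in the spirit of the Value-bounded Asynchronous Parallel model of [2]. That model is costly because it constrains updates in transit. Here the bound concerns only the server's own trajectory, so enforcing it needs no communication.

By Lemma 7 and the definition of $\Lambda$, the main cost of stale reads is $O(\eta\Lambda\sqrt{\lambda V})$. Lemma 6 returns $\eta V/2$. The net cost is $O(\eta\lambda\Lambda^2)$, however large $V$ becomes.

## 5 A Worked Example

Take $P=1$ and $n\ge k$ rounds. Each round has $k^2$ fresh updates, followed by $k$ stale updates that read the log as it stood before the round. Thus $s=k^2+k-1$ and $T=(k^2+k)n$.

**Benchmark:** The fresh updates form a chain, and so do the $i$-th stale updates of successive rounds. Hence $\Lambda\le2k\sqrt n\le2\sqrt T$, and Self-Timed SGD has regret $O(\sqrt{T\log\log s})$.

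**Earlier bounds:** Every stale update has delay at least $k^2$. Bounds in terms of mean or total delay therefore have order at least $k^{3/2}\sqrt n\asymp s^{1/4}\sqrt T$. Skipping updates at unit cost does not help. Either half of the $kn$ stale updates are skipped, or half of this delay remains.

## 6 Related Work and Discussion

Constant delays were analyzed in [4, 5]. For variable delays with total $d_{\rm tot}$, regret $O(\sqrt{T+d_{\rm tot}})$ was obtained in [6, 7] and extended to general read sets by Hsieh et al. [8]. Ryabchenko, Attias and Roy [9] combine this with the skipping technique of Zimmert and Seldin, reducing the delay term to $\min_Q\{|Q|+(\sum_{t\notin Q}d_t)^{1/2}\}$. Section 5 shows that all these bounds can exceed $\mathrm{Opt}(E)$ by a power of $s$.

The closest work is that of Gatmiry and Schneider [3], which supplies our benchmark and assumes a known execution. Cesa-Bianchi, Cesari and Monteleoni [10] show that agents who ignore the network structure can suffer linear regret. Theorem 4 applies even to agents who use their complete causal history.

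Several ingredients are borrowed. Splitting regret into an undelayed term and a drift term follows [7, 9]. The worker's gradient correction comes from [11, 12], and exponential-quadratic potentials appear in [13]. Theorem 3 was suggested by the iterated logarithm in the square variation of Brownian motion [14].

Three limits on the results should be noted.

- **Worst-case losses.** The lower bounds correlate the losses with the execution, although both are fixed in advance. They do not address i.i.d. losses that are independent of the schedule.
- **Worker memory.** Both lower bounds consist of blocks separated by barriers. They remain valid when workers remember their own updates, provided no worker acts twice in a block. Some such condition is necessary: if $P$ workers each remember all $C$ of their updates, independent learners already have regret $P\sqrt C$.
- **Few updates per clock.** For $P\ll s$, Theorem 4 shows that the causal price is polynomial in $s$, but leaves its exponent open.

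## 7 Appendix

For a set $A$ of updates in a causal execution, define $\Lambda(A)$ using the chains inside $A$. We need four facts.

- **(F1)** $\Lambda(A\cup A')\le\Lambda(A)+\Lambda(A')$, by restricting $\ell$ to each set.
- **(F2)** If $w$ chains cover $A$, then $\Lambda(A)\le\sqrt{w|A|}$, by Cauchy–Schwarz.
- **(F3)** If every update of $A_j$ reads all of $A_i$ whenever $i<j$, then $\Lambda(\bigcup A_i)^2\le\sum\Lambda(A_i)^2$. To see this, let $\beta_i$ be the largest $\ell$-weight of a chain in $A_i$. Concatenating chains gives $\sum\beta_i\le1$, and $A_i$ contributes at most $\sqrt{\beta_i}\Lambda(A_i)$. Now apply Cauchy–Schwarz.
- **(F4)** $\Lambda(E)\ge P\sqrt C$, by taking $\ell\equiv1/C$. If no member of $A$ reads another, then $\Lambda(E)\ge|A|$, by taking $\ell=\mathbf 1_A$.

Khintchine's inequality and Jensen's inequality give, for i.i.d. symmetric $Z_i$,

$$\mathbb E|Z_1+\dots+Z_B|\ge\sqrt{B/2}\;\mathbb E|Z_1|. \tag{2}$$

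All lower bounds use linear losses in the first coordinate, so we treat $g_t$ and $x_t$ as scalars there. If $\mathbb E[g_tx_t]=0$ for every $t$, then $\mathbb ER[X]=\mathbb E|\sum_tg_t|$.

### Lemma 1 (known execution)

*Proof.* We adapt the argument of [3]. Let $\ell$ be optimal. Its entries are positive because the square root has infinite slope at zero.

The KKT conditions give weights $\phi_\pi\ge0$, supported on chains of $\ell$-weight one, with $\sum_{\pi\ni t}\phi_\pi=\ell_t^{-1/2}$. Hence $\sum_\pi\phi_\pi=\sum_t\sqrt{\ell_t}=\Lambda$.

Along each chain $\pi$, run projected gradient descent from $0$ with steps $-\sqrt{\ell_t}\,g_t$, and call its iterates $x_t^\pi$. Play the convex combination $x_t=\sum_{\pi\ni t}\phi_\pi\sqrt{\ell_t}\,x_t^\pi$. Telescoping squared distances gives

$$\sum_{t\in\pi}\sqrt{\ell_t}\langle g_t,x_t^\pi-u\rangle\le\tfrac12+\tfrac12\sum_{t\in\pi}\ell_t\le1.$$

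Multiplying by $\phi_\pi$ and summing proves $R[X]\le\Lambda$.

For the lower bound, let $\alpha_t$ be the largest weight of a chain in $S_t$. Then $J_t=[\alpha_t,\alpha_t+\ell_t]$ lies in $[0,1]$, and $J_r\subseteq[0,\alpha_t]$ for $r\in S_t$. Let $g_t$ be the sign of the increment of a Brownian motion $\beta$ over $J_t$. It is a fair sign independent of $t$'s view. Therefore

$$\mathbb ER[X]\ge\sum_t\mathbb E[g_t\operatorname{sign}\beta(1)]=\frac2\pi\sum_t\arcsin\sqrt{\ell_t}\ge\frac2\pi\Lambda.\qquad\blacksquare$$

### Lemma 6 (virtual time lowers regret)

*Proof.* Every published state has $\sum_jw_j\le1$, and hence

$$\|y_j\|\le r_j:=\sqrt{\lambda\tau_j}. \tag{3}$$

Let $\Phi=\frac12\sum_j\tau_jw_j$. It is smallest in the initial state, where every $y_j=0$.

Adding $\tilde g$ multiplies $w_j$ by $e^{q}$, where $q=(2\langle y_j,\tilde g\rangle+\|\tilde g\|^2)/\tau_j$. Since $\|\tilde g\|\le1$ and $\tau_j\ge9\lambda$, (3) gives $|q|\le3\sqrt{\lambda/\tau_j}\le1$. Using $e^q\le1+q+q^2$,

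$$\tfrac12\tau_j(e^q-1)\le\langle y_j,\tilde g\rangle+\tfrac12+\tfrac92\lambda\le\langle y_j,\tilde g\rangle+5\lambda.$$

So this step raises $\Phi$ by at most $\langle H,\tilde g\rangle+5\lambda$, where $H$ is taken before the step.

While virtual time advances, $w:=\sum_jw_j\ge1$. By convexity of $x\ln x$,

$$\frac{d\Phi}{d\delta}=-\sum_jw_j\frac{\|y_j\|^2}{\tau_j}=-\sum_jw_j\ln(m^2w_j)\le-w\ln(mw)\le-\frac\lambda2.$$

The total change of $\Phi$ over the epoch is nonnegative, so

$$\frac1\lambda\sum_t\langle\tilde g_t,H_{t-1}\rangle\ge\frac V2-5T.$$

Also $\sum_t\langle\tilde g_t,G_{t-1}\rangle\ge\frac12(\|G\|^2-T)$, where $G$ is the final sum. Substituting into the definition of $z$,

$$\sum_t\langle\tilde g_t,z_{t-1}-u\rangle\le\|G\|-\frac\eta2\|G\|^2+\frac{11}2\eta T-\frac{\eta V}2.$$

The first two terms total at most $1/(2\eta)$. ∎

### Lemma 7 (virtual time limits movement)

*Proof.* Let $\rho=2\sqrt{\lambda\ell}+3\lambda P$, and let $\Delta$ denote the change between the two states.

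The vectors $G$ and $y_j$ receive the same additions. Between additions, $y_j$ moves at speed $\|y_j\|/\tau_j$ in virtual time, and $\|y_j\|\le r_j+1\le2r_j$. Thus

$$\tau_j\ge\ell\quad\Longrightarrow\quad\|\Delta y_j-\Delta G\|\le2\ell r_j/\tau_j\le\rho. \tag{4}$$

If $\tau_j<\ell$, then (3) directly gives $\|\Delta y_j\|\le2r_j\le\rho$.

Next we show $\|\Delta G\|\le3\rho$. Suppose some $\tau_j\ge\ell$, and let $J$ be the first such index. Either $J=1$ or $\tau_J<4\ell$, so $r_J\le\rho$. Then (3) and (4) give $\|\Delta G\|\le2r_J+\rho\le3\rho$. If there is no such index, then $\|\Delta G\|\le P(2s+1)\le\sqrt{\tau_m}<\sqrt\ell\le\rho$.

It follows that $\|\Delta y_j\|\le4\rho$ for every $j$.

The map $y\mapsto m^{-2}e^{\|y\|^2/\tau_j}y$ has Jacobian norm $(1+2\|y\|^2/\tau_j)m^{-2}e^{\|y\|^2/\tau_j}$. On the segment from $y_j$ to $y_j'$, this is at most $(1+2\lambda)(w_j+w_j')$. The weights in each state sum to at most one, so

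$$\|\Delta H\|\le8(1+2\lambda)\rho\le20\lambda\rho.$$

Therefore $\|\Delta z\|\le\eta(3\rho+20\rho)$. ∎

### Theorem 2 (log-ordered reads, upper bound)

*Proof.* **Projection.** We claim that $\langle g,x-u\rangle\le\langle\tilde g,z-u\rangle$ for $\|u\|\le1$. If no correction is made, then $\langle g,z-x\rangle\ge0$ and the claim follows. Otherwise $\tilde g$ is orthogonal to $x$ and $z$, and

$$\langle\tilde g,z-u\rangle=\langle g,x-u\rangle-\langle g,x\rangle(1-\langle x,u\rangle)\ge\langle g,x-u\rangle.$$

**One epoch.** By convexity and the claim, an accepted update contributes at most

$$\langle\tilde g_t,z_{t-1}-u\rangle+\|z_{t-1}-z_{a_t}\|$$

to the regret. The acceptance test ensures $\sum_t\sqrt{\ell_t}\le b\sqrt V$ at the end of the epoch. Also $T\le PT\le b^2$. By (1) and Lemmas 6 and 7, accepted updates contribute at most

$$\frac1{2\eta}+\eta\Big(\frac{11}2b^2+69\lambda b^2+46b\sqrt{\lambda V}-\frac V2\Big)\le\frac1{2\eta}+1130\,\eta\lambda b^2\le48b\sqrt\lambda.$$

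Here we used $46b\sqrt{\lambda V}-V/2\le1058\lambda b^2$.

At most $b+1\le2b$ updates are discarded in the epoch, and each contributes at most $2$. The epoch's total is therefore at most $51b\sqrt\lambda$.

**A restart implies $\Lambda>b$.** Suppose $D>b$. The updates counted by $D$ arrived in this epoch and read prefixes from before it. None of them reads another, so (F4) applies.

Suppose instead that the acceptance test fails, which requires $V>0$. Consider the epoch's accepted updates together with the failing one. Each has an interval of virtual time from its read to its arrival, of length $\ell_t$ and contained in $[0,V]$. Along any chain these intervals have disjoint interiors. So the weights $\ell_t/V$, extended by zero, are feasible in the definition of $\Lambda$. Their objective value exceeds $b$.

**All epochs.** The first budget is at most $\Lambda$ by (F4). Hence every budget is at most $2\Lambda$, and the budgets sum to at most $4\Lambda$. This gives $R[X]\le204\sqrt\lambda\,\Lambda$. ∎

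### Theorem 3 (log-ordered reads, lower bound)

*Proof.* We give the construction for $P=1$. For general $P$, replace each update by $P$ copies with the same gradient and read set. This multiplies the gradient sum by $P$, multiplies $\Lambda$ by at most $P$ by (F1), and leaves the argument for $\mathbb E[g_tx_t]=0$ unchanged. For bounded $s$, fresh reads with independent fair signs suffice, so assume $s$ is large.

Let $h$ be the largest integer with $2h^{10h}\le s+1$, so that $\ln h=\Theta(\log\log s)$. Put $N=h^{10}$. Define $\theta$ by $\Pr(|Z|>\theta)=1/h$ for a standard normal $Z$. For large $h$, $\theta\ge\sqrt{\ln h}$.

**Construction.** An *idle* update has gradient zero and reads the whole preceding log. A level-0 block is one update that reads the whole preceding log and has an independent fair sign as its gradient.

For $1\le j\le h$, a level-$j$ block consists of $N$ level-$(j-1)$ blocks followed by $N^{j/2}$ *reserved* updates. Let $N^{j/2}X_j$ be the gradient sum of the block, and $N^{j/2}Y_j$ that of its $N$ sub-blocks. Put $\sigma_j^2=\mathbb EX_j^2$.

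The block *fires* if $|Y_j|>\theta\sigma_{j-1}$. In that case its reserved updates read only the log preceding the block, and have gradient $\operatorname{sign}Y_j$. Otherwise they are idle. Writing $I_j$ for the indicator of firing,

$$X_j=Y_j+I_j\operatorname{sign}Y_j.$$

By induction, $X_j$ and $Y_j$ are symmetric.

A level-$h$ block has a fixed length of at most $2N^h\le s+1$, so the SSP condition holds. Fill the $C$ clocks with as many independent level-$h$ blocks as fit, say $B$, and make the remaining updates idle. Then $C/4\le BN^h\le C$.

**The gradients are unpredictable.** A level-0 gradient is independent of its view. For a reserved update, $g_tx_t$ equals $I_j\operatorname{sign}Y_j$ times a function of its label, the algorithm's randomness and the log preceding its block. The first factor has mean zero and is independent of the second. So $\mathbb E[g_tx_t]=0$ for all $t$.

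**Firing probabilities.** We have $\mathbb EY_j^2=\sigma_{j-1}^2$ and $1\le\sigma_{j-1}\le h$. Also $\|X_j\|_4\le3h$ by induction, since

$$\mathbb EY_j^4\le3h^4+81h^4/N\le16h^4.$$

The Berry–Esseen theorem bounds the Kolmogorov distance between $Y_j/\sigma_{j-1}$ and $Z$ by

$$\frac{\mathbb E|X_{j-1}|^3}{\sigma_{j-1}^3\sqrt N}\le\frac{27}{h^2}.$$

For $h\ge108$, it follows that $p_j:=\mathbb EI_j$ lies in $[1/(2h),2/h]$, and that $\Pr(|Y_h|>\sigma_{h-1})\ge1/4$.

**The regret is large.** Chebyshev's inequality gives $p_j\theta^2\le1$. Therefore

$$\sigma_j^2\ge\sigma_{j-1}^2+2p_j\theta\sigma_{j-1}+p_j\ge(\sigma_{j-1}+p_j\theta)^2.$$

Hence $\sigma_{h-1}\ge\theta/3$ and $\mathbb E|X_h|\ge\theta/12$. By (2),

$$\mathbb ER[X]\ge\sqrt{BN^h/2}\cdot\frac\theta{12}\ge\frac{\theta\sqrt C}{34}.$$

**The benchmark is small.** Define $L_0=1$ and $L_j=M_j+I_j$, where $M_j^2$ is the average of $L_{j-1}^2$ over the $N$ sub-blocks. By (F1) and (F3), the non-idle updates of a level-$j$ block have $\Lambda\le N^{j/2}L_j$.

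Put $\mu_j^2=\mathbb EL_j^2$. Since $1\le L_{j-1}\le h$ and the sub-blocks are independent,

$$\mathbb E|M_j-\mu_{j-1}|\le\mathbb E|M_j^2-\mu_{j-1}^2|\le h^2/\sqrt N=h^{-3}.$$

Consequently,

$$\mu_j^2\le\mu_{j-1}^2+2(p_j\mu_{j-1}+h^{-3})+p_j\le(1+7/h)\mu_{j-1}^2.$$

So $\mu_h\le e^{7/2}<34$. The idle updates form one chain. By (F1)–(F3),

$$\mathbb E\Lambda(E)\le34\sqrt{BN^h}+\sqrt C\le35\sqrt C.\qquad\blacksquare$$

### Theorem 4 (causal reads)

*Proof.* **Upper bound.** Group the updates by $p$ and by clock modulo $s+1$. Each of these $P(s+1)$ groups is a chain in every execution. Separate projected gradient descents on the groups give regret at most $P\sqrt{(s+1)C}$. Lemma 1 and (F4) give $\mathrm{Opt}(E)\ge\frac2\pi P\sqrt C$.

**Construction.** Choose positive integers $n,q$ with $nq\le s+1$ and $W:=qP\ge4(n-1)$. A block has $n$ levels. Each level occupies $q$ clocks, and so contains $W$ updates. Every update reads all earlier blocks. Each block has an independent fair sign $\varepsilon$.

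Put $K=W-2(n-1)\ge W/2$. Level $i\in\{1,\dots,n\}$ contains:

- *public* updates $(i,a,+)$ and $(i,a,-)$ for $1\le a\le n-i$, with gradients $\varepsilon$ and $-\varepsilon$;
- $K$ *private* copies of $(i,0,+)$, each with gradient $\varepsilon$;
- $2(i-1)$ idle updates, which have gradient zero and read all earlier levels.

For $i\ge2$, update $(i,a,\pm)$ reads

$$(i-1,a,+)\qquad\text{and}\qquad(i-1,a+1,-),$$

together with everything they read. When $a=0$, the first of these is taken from the same private copy.

Within each level, assign the $W$ labels by an independent uniform permutation. Use $B=\lfloor C/(nq)\rfloor$ blocks. Fill the remaining clocks with zero-gradient updates that read all earlier clocks. The execution is causal and satisfies the SSP condition, and $T\le2WnB$.

**No view reveals the current sign.** Fix a non-idle update $(i,a,\pm)$. By induction on $j$, the updates it reads at level $i-j$ are exactly

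$$(i-j,a+k,+)\quad(0\le k\le j-1),\qquad (i-j,a+k,-)\quad(1\le k\le j).$$

Consider the following reflection of this set:

$$(i-j,\ a+k,\ \pm)\ \longmapsto\ (i-j,\ a+j-k,\ \mp).$$

It preserves levels and negates every gradient. It also maps the two direct predecessors of any update onto those of its image, so it preserves the read relation.

The labels within each level are uniformly random. Hence, conditionally on the earlier blocks and the algorithm's randomness, the view has the same distribution for $\varepsilon=1$ as for $\varepsilon=-1$. Since $g_t$ is a fixed multiple of $\varepsilon$, we get $\mathbb E[g_tx_t]=0$.

The public gradients cancel, so each block sums to $\varepsilon Kn$. By (2),

$$\mathbb ER[X]\ge Kn\sqrt{B/2}\ge Wn\sqrt{B/8}. \tag{5}$$

**The benchmark is small.** A block is covered by:

- the $K$ private chains;
- $n-1$ chains of public $+$ updates, each with $a$ fixed;
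- $n-1$ chains of public $-$ updates, each with $i+a$ fixed;
- $2(n-1)$ chains of idle updates.

These are at most $2W$ chains. They can be concatenated across blocks and through the remaining clocks. By Lemma 1 and (F2), every realization has

$$\mathrm{Opt}(E)\le\sqrt{2WT}\le2W\sqrt{nB}. \tag{6}$$

Comparing (5) and (6), the price is at least $\sqrt n/6$.

**Parameters.** Take

$$n=\Big\lfloor\min\Big\{s+1,\ \tfrac13\sqrt{P(s+1)}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac{s+1}n\Big\rfloor.$$

If this gives $n=0$, the claimed bound is trivial because every price is at least one. Otherwise $W\ge P(s+1)/(2n)\ge4n$, which proves the general lower bound.

If $P\ge4s$, take instead $n=s+1$ and $q=1$. Then $W=P$ and $B\ge C/(2n)$. Inequality (6) gives $\mathrm{Opt}(E)\le P\sqrt{2C}$ for every realization. Inequality (5) gives a realization with expected regret at least $\frac14P\sqrt{(s+1)C}$. ∎
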